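# A SHORT PROOF OF THE AHMAD–LIN NORMALITY THEOREM IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ with density $f^*$ on $R^p\times R$, and write

$$f(x)=\int f^*(x,y)\,dy,\qquad h(x)=\int yf^*(x,y)\,dy,\qquad g(x)=\int y^2f^*(x,y)\,dy .$$

The regression of $Y$ on $X$ is $m=h/f$. Take a probability density $k$ on $R^p$ and a nonincreasing sequence $\{a_n\}$ of positive numbers. The standing conditions are the following:

$$\kappa=\sup k<\infty,\qquad \int v\,k(v)\,dv=0,\qquad \int\|v\|^2k(v)\,dv<\infty; \tag{1.1}$$

$$na_n^p\to\infty; \tag{1.2}$$

$$na_n^{p+4}\to0; \tag{1.3}$$

$$\text{the first partial derivatives of } f,h,g \text{ and the second ones of } f,h \text{ exist and are bounded.} \tag{1.4}$$

Starting from the density estimate of Yamato (1971), Ahmad and Lin (1976) introduced the sequential estimate $\hat m=\hat h/\hat f$ (we set $0/0=0$), where

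$$\hat f(x)=\frac1n\sum_{j=1}^n\frac1{a_j^p}\,k\Big(\frac{x-X_j}{a_j}\Big),\qquad 
\hat h(x)=\frac1n\sum_{j=1}^n\frac{Y_j}{a_j^p}\,k\Big(\frac{x-X_j}{a_j}\Big).$$

Fix distinct points $x_1,\dots,x_q$ at which $f$ is positive, and put

$$Z_n=(na_n^p)^{1/2}\,[\hat m(x_1)-m(x_1),\dots,\hat m(x_q)-m(x_q)]',$$

$$\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_q^2),\qquad \sigma_s^2=\frac{\operatorname{Var}(Y\mid X=x_s)}{f(x_s)}\int k^2(v)\,dv .$$

The main result of Ahmad and Lin, their Theorem 5, asserts that $Z_n\to N(0,\Sigma)$ in law under (1.1)–(1.4) and the condition $\|v\|k(v)\to0$ as $\|v\|\to\infty$. Its proof also assumes that $E(|Y|^3\mid X=x)$ is finite for every $x$.

**As printed, that assertion is false.** Two corrections are needed.

First, the covariance must be multiplied by the limit $\alpha$ of

$$\alpha_n=\frac1n\sum_{j=1}^n\Big(\frac{a_n}{a_j}\Big)^p\in(0,1].$$

The factor is lost between their Lemma 6, where the $j$-th term has the weight $a_j^{p/2}$, and their Theorem 5, where it has the weight $a_n^{p/2}$.

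Second, their proof treats the function $\int|y|^3f^*(\cdot,y)\,dy$ as bounded, although it is only assumed finite. We ask instead that at each of the points $x=x_s$

$$a^{-p}E\big(Y^2;\ |Y|>M,\ \|X-x\|\le a\big)\to0\qquad\text{as } a\to0 \text{ and } M\to\infty \text{ jointly}, \tag{U}$$

where $E(W;A)$ means $E(W1_A)$. If the third-moment function is bounded near $x$, the left side is $O(1/M)$, so (U) holds. Under (1.4) alone, (U) holds at almost every $x$ (Remark 1).

In Section 2 we show that (1.1)–(1.4) and (U) give $Z_n\to N(0,\alpha\Sigma)$ along every subsequence on which $\alpha_n\to\alpha$. This covers all $p$ and $q$, and every kernel and bandwidth sequence allowed by Ahmad and Lin. Their decay condition on $k$ is not needed. Section 3, which is no part of that proof, shows that both corrections are forced. The printed limit never holds under (1.1)–(1.4), and (U) is necessary if the corrected limit is to hold for all admissible kernels and bandwidths.

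The factor $\alpha$ is known. Roussas and Tran (1992) proved joint asymptotic normality of this estimate for mixing observations. The factor is explicit in the one-point theorem of Amiri (2013, Corollary 1), whose assumptions include an exponential moment and $na_n^{p+2}\to\infty$. It also appears in Slaoui (2016, Corollary 1), for $p=1$ and regularly varying bandwidths.

Ahmad and Lin follow Schuster (1972): they prove a $2q$-dimensional central limit theorem, remove the bias, and apply the delta method. The shortest earlier method known to us works with the residual $\hat h-m(x)\hat f$ and Slutsky's lemma. See Bierens (1987) for the nonsequential estimate, and Merai (2026) for a sequential estimate of a conditional distribution function. In the sequential case one centers the residual, treats its bias and variance separately by the lemmas of Bochner and Toeplitz, and verifies the hypotheses of a central limit theorem. Several points require a further limit argument for the covariances.

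We keep the residual and Slutsky's lemma, and replace the other steps by one inequality for a single uncentered observation (Lemma 2). Comparing characteristic functions factor by factor is the classical way of proving Lindeberg's theorem. The saving here comes from two observations:

1. Since $\{a_n\}$ is monotone, all errors due to the $j$-th observation, including its bias, fit under one bound $\varepsilon_j(nj)^{-1/2}$ with $\varepsilon_j\to0$.
2. One moment bound, (2.6) below, both separates the points $x_s$ and controls the tail of the kernel.

No central limit theorem, delta method or Bochner lemma is invoked. Besides Lévy's continuity theorem and Slutsky's lemma, the proof uses these elementary facts; for the first two see Billingsley (1995, Sections 26 and 27).

**LEMMA A.**

(i) *For real $z$ and $w\ge0$, $\ |e^{iz}-1-iz+z^2/2|\le\min(z^2,|z|^3)$ and $|e^{-w}-1+w|\le w^2$.*

(ii) *For complex numbers of modulus at most one, $\ |\prod z_j-\prod w_j|\le\sum|z_j-w_j|$.*

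(iii) *If $\varepsilon_j\to0$, then $\sum_{j=1}^n\varepsilon_j(nj)^{-1/2}\to0$.*

Part (iii) holds because the weights $(nj)^{-1/2}$ add up to at most 2, and each tends to zero as $n\to\infty$.

## 2. Joint limit law of the estimate at several points.

Conditions (1.1)–(1.4) are in force in this section. Fix $t\in R^q$ and let $\tau=t'\Sigma t$. For $0<a\le a_1$ define

$$m_s=m(x_s),\qquad K_s=k\Big(\frac{x_s-X}{a}\Big),\qquad D_s=\|X-x_s\|,\qquad 
\xi_a=\sum_{s=1}^q\frac{t_s}{f(x_s)}\,(Y-m_s)K_s .$$

The letter $C$ and the symbol $O$ denote constants and bounds that depend only on $f^*$, $k$, $t$, $a_1$ and the points $x_s$.

**LEMMA 1.** *We have*

$$E\xi_a=O(a^{p+2}), \tag{2.1}$$

$$E\xi_a^2=\tau a^p+O(a^{p+1}). \tag{2.2}$$

*If* (U) *holds at $x_1,\dots,x_q$, then also*

$$\eta(a,M):=a^{-p}E(\xi_a^2;\ |Y|>M)\to0\qquad\text{as } a\to0,\ M\to\infty. \tag{2.3}$$

PROOF. The substitution $X=x_s-av$ gives

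$$E(Y-m_s)K_s=a^p\int k(v)\,(h-m_sf)(x_s-av)\,dv=O(a^{p+2}), \tag{2.4}$$

$$E(Y-m_s)^2K_s^2=a^p\int k^2(v)\,(g-2m_sh+m_s^2f)(x_s-av)\,dv=a^pf(x_s)^2\sigma_s^2+O(a^{p+1}), \tag{2.5}$$

$$E(1+Y^2)D_sK_s=a^{p+1}\int\|v\|\,k(v)\,(f+g)(x_s-av)\,dv=O(a^{p+1}). \tag{2.6}$$

Indeed, by (1.4) the three functions evaluated at $x_s-av$ are, respectively, a linear form in $v$ plus $O(a^2\|v\|^2)$; $\ f(x_s)\operatorname{Var}(Y\mid X=x_s)+O(a\|v\|)$; and $O(1+\|v\|)$. Integration with the help of (1.1) yields the right sides.

Now (2.4) gives (2.1). For $r\ne s$, the triangle inequality shows that

$$\|x_r-x_s\|\,K_rK_s\le\kappa\,(D_rK_r+D_sK_s).$$

So by (2.6) the cross terms of $E\xi_a^2$ are $O(a^{p+1})$, and (2.5) gives (2.2).

Finally, $\xi_a^2\le C(1+Y^2)\sum_sK_s$, and $K_s\le\kappa1_{\{D_s\le\rho a\}}+D_sK_s/(\rho a)$ for every $\rho>0$. For $M\ge1$, (2.6) therefore gives

$$\eta(a,M)\le C\sum_sa^{-p}E(Y^2;\ |Y|>M,\ D_s\le\rho a)+C/\rho .$$

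For fixed $\rho$ the sum tends to zero by (U). Since $\rho$ is arbitrary, (2.3) follows. $\square$

**LEMMA 2.** *Let* (U) *hold at $x_1,\dots,x_q$. There are numbers $\varepsilon_j\to0$ such that, whenever $1\le j\le n$ and $0\le\lambda\le(na_j^p)^{-1/2}$,*

$$\big|E\exp(i\lambda\xi_{a_j})-\exp(-\tfrac12\tau\lambda^2a_j^p)\big|\le\varepsilon_j\,(nj)^{-1/2}. \tag{2.7}$$

PROOF. Write $a=a_j$ and $M=M_j=(ja_j^p)^{1/4}$. The restriction on $\lambda$ implies

$$\lambda\le M^{-2},\qquad \lambda^2a^p\le n^{-1}\le(nj)^{-1/2},\qquad \lambda a^{p+2}\le(ja^{p+4})^{1/2}(nj)^{-1/2}. \tag{2.8}$$

Apply Lemma A(i) to $z=\lambda\xi_a$. Use the bound $z^2$ where $|Y|>M$. Where $|Y|\le M$, use $|z|^3\le C(1+M)M^{-2}z^2$. By Lemma 1,

$$\big|Ee^{i\lambda\xi_a}-1+\tfrac12\tau\lambda^2a^p\big|\le C\lambda a^{p+2}+C\lambda^2a^p\big[a+(1+M)M^{-2}+\eta(a,M)\big].$$

Replacing $1-\frac12\tau\lambda^2a^p$ by the exponential costs at most $Cn^{-2}\le Cj^{-1}(nj)^{-1/2}$. Hence (2.7) holds with

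$$\varepsilon_j=C\big[(ja_j^{p+4})^{1/2}+a_j+(1+M_j)M_j^{-2}+\eta(a_j,M_j)+j^{-1}\big].$$

This tends to zero by (1.2), (1.3) and (2.3). $\square$

Adding the inequalities (2.7) gives the main result.

**THEOREM 1.** *Assume* (1.1)–(1.4). *Let $x_1,\dots,x_q$ be distinct points at which $f>0$ and* (U) *holds. If $\alpha_n\to\alpha$, then*

$$Z_n\to N(0,\alpha\Sigma)\quad\text{in law.}$$

*Whether or not $\{\alpha_n\}$ converges, the same is true along every subsequence on which $\alpha_n\to\alpha$.*

PROOF. Let $T_n$ be the vector with coordinates

$$T_{ns}=(na_n^p)^{1/2}\,[\hat h(x_s)-m_s\hat f(x_s)]/f(x_s)=Z_{ns}\,\hat f(x_s)/f(x_s). \tag{2.9}$$

Then $t'T_n$ is a sum of $n$ independent terms. The $j$-th is distributed as $\lambda_{nj}\xi_{a_j}$, with $\lambda_{nj}=(a_n^p/n)^{1/2}a_j^{-p}$. The numbers $\lambda_{nj}^2a_j^p=n^{-1}(a_n/a_j)^p$ are at most $1/n$ and add up to $\alpha_n$. Lemmas 2 and A thus give, for every $t$,

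$$\big|Ee^{it'T_n}-e^{-\alpha_nt'\Sigma t/2}\big|\le\sum_{j=1}^n\varepsilon_j(nj)^{-1/2}\to0 .$$

So $T_n\to N(0,\alpha\Sigma)$ along any subsequence on which $\alpha_n\to\alpha$.

Since $f$ is Lipschitz,

$$E\hat f(x_s)=\frac1n\sum_{j=1}^n\int k(v)f(x_s-a_jv)\,dv=f(x_s)+O\Big(\frac1n\sum_{j=1}^na_j\Big)\to f(x_s).$$

The independent terms of $\hat f(x_s)$ lie between $0$ and $\kappa/(na_n^p)$, so $\operatorname{Var}\hat f(x_s)\le\kappa E\hat f(x_s)/(na_n^p)\to0$. Therefore

$$\hat f(x_s)/f(x_s)\to1\quad\text{in probability}, \tag{2.10}$$

and Slutsky's lemma applied to (2.9) completes the proof. $\square$

REMARKS. 1. Under (1.4), Condition (U) holds almost everywhere. The functions $g_M(u)=\int_{|y|>M}y^2f^*(u,y)\,dy\le g(u)$, $M=1,2,\dots$, are locally integrable. At a common Lebesgue point $x$, the left side of (U) tends to a fixed multiple of $g_M(x)$ as $a\to0$. That left side is nonincreasing in $M$, and $g_M(x)\to0$ because $g(x)<\infty$.

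2. For $a_n=n^{-\beta}$ with $1/(p+4)<\beta<1/p$, a Riemann sum gives $\alpha=1/(1+p\beta)$.

3. Under the hypotheses of Theorem 1, with no condition on $\alpha_n$, the nonsequential estimate (every $a_j$ replaced by $a_n$) has the limit $N(0,\Sigma)$. Apply (2.7) with $j=n$ and $\lambda=(na_n^p)^{-1/2}$ to each of the $n$ factors. The total error is at most $\varepsilon_n$, and the denominator is treated as before.

4. Ahmad and Lin also discuss Schuster's assumptions, $E|Y|^3<\infty$ and $na_n^{3p}\to\infty$. These may replace (U) in Theorem 1 and Remark 3, since the Taylor remainder in Lemma 2 is then at most $E|\lambda\xi_a|^3\le C\lambda^3\le Cn^{-1}(ja_j^{3p})^{-1/2}$.

## 3. Necessity of the two corrections.

It is enough to consider one point $x$, so let $q=1$ and $t=1$. The number $\sigma^2=\sigma_1^2$ is positive, because $Y$ has a conditional density at $x$. From (2.1), (2.2), (2.8) and Lemma A(iii),

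$$ET_n\to0,\qquad \operatorname{Var}T_n=\alpha_n\sigma^2+o(1). \tag{3.1}$$

By (2.9) and (2.10), $T_n$ and $Z_n$ have the same limit laws. None of these facts uses (U).

**THEOREM 2.** *If* (1.1)–(1.4) *hold and $f(x)>0$, then $Z_n$ does not converge in law to $N(0,\sigma^2)$.*

PROOF. Such convergence would imply $\liminf ET_n^2\ge\sigma^2$, and hence $\alpha_n\to1$ by (3.1). The sums $S_n=\sum_{j\le n}a_j^{-p}$ satisfy $S_{n-1}/S_n=1-1/(n\alpha_n)$, so we would have $\log S_n\sim\log n$. But (1.3) gives $a_j^{-p}\ge cj^{p/(p+4)}$ for some $c>0$. Thus $\liminf(\log S_n/\log n)\ge1+p/(p+4)$, a contradiction. $\square$

For the second correction we use Feller's converse to Lindeberg's theorem (Feller (1971), Section XV.6). Suppose that for each $n$ the variables $W_{n1},\dots,W_{nn}$ are independent and centered, that $\max_jEW_{nj}^2\to0$ and $\sum_jEW_{nj}^2\to v>0$, and that $\sum_jW_{nj}\to N(0,v)$ in law. Then

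$$\sum_jE(W_{nj}^2;\ |W_{nj}|>1)\to0. \tag{3.2}$$

**THEOREM 3.** *Suppose that* (1.4) *holds, that $f(x)>0$, and that* (U) *fails at $x$. Let $k$ be the uniform density on the unit ball. Then there is a decreasing sequence $\{a_n\}$ satisfying* (1.2), (1.3) *and $\alpha_n\to\frac12$ for which $Z_n$ does not converge in law to $N(0,\sigma^2/2)$.*

PROOF. The left side of (U) is nonincreasing in $M$. Hence there is $c>0$ such that, for each $l\ge2$,

$$E(Y^2;\ |Y|>l,\ \|X-x\|\le b_l)\ge c\,b_l^p \tag{3.3}$$

for some arbitrarily small $b_l>0$. Put $n_1=0$, and choose the $b_l$ successively so that $n_l=\lfloor lb_l^{-p}\rfloor>2n_{l-1}$. Let $L$ be the piecewise linear function with nodes $L(n_l)=l$. It is concave and increases to infinity, with $L(0)=1$ and $L(2u)\le L(u)+2$.

Define $a_n^p=L(n)/n$. This sequence decreases and satisfies (1.2). It satisfies (1.3) because $L(n)=O(\log n)$. For each $\delta\in(0,1)$ we have $L(n)/L(j)\to1$ uniformly in $\delta n\le j\le n$. Since $(a_n/a_j)^p=(j/n)L(n)/L(j)\le1$, it follows that $\alpha_n\to\frac12$.

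Let $W_{nj}$ be the centered terms of $T_n$. Their variances are $O(1/n)$ by (2.2). If $Z_n\to N(0,\sigma^2/2)$, then (3.1) and Feller's theorem give (3.2).

Now take $n=n_l$ and $n/2\le j\le n$. Then $a_j\ge a_n\ge b_l$ and $\lambda_{nj}\ge1/(2\sqrt l)$. For large $l$, on the event $\{|Y_j|>l,\ \|X_j-x\|\le b_l\}$ we therefore have $|W_{nj}|\ge c_1|Y_j|/\sqrt l>1$, with $c_1>0$ independent of $j$ and $l$. By (3.3), the sum in (3.2) is at least $cc_1^2n_lb_l^p/(2l)$. This tends to $cc_1^2/2>0$, a contradiction. $\square$

REMARK. Condition (U) can fail even when (1.4) holds and all conditional moments are finite. Let $X$ be standard normal in $R^p$. Given $X=u$, put $r=1+1/\|u\|$ (with $r=1$ at $u=0$), and let $Y=N+B$. Here $N$ is standard normal and $B$, independent of $N$, equals $\pm r$ with probability $1/(2r^2)$ each and $0$ otherwise. Then $h=0$ and $g=2f$, so (1.4) holds. However, $E(Y^2;\ |Y|>M\mid X=u)\ge\frac12$ whenever $r>M$, so (U) fails at $x=0$.
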